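# Parallel dynamics of fully connected Q-Ising neural networks with many grey levels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the error-correcting ability of the fully connected Hebbian $Q$-Ising network depends on $Q$. We treat zero-temperature parallel dynamics with a fixed gain, for large odd $Q$, equidistant states and uniform patterns. The thermodynamic limit is taken before the long-time limit. The input is a stored pattern in which a fraction $\Delta$ of the neurons has been randomized. It is called restored if the root-mean-square error ends up below one grey level.

For $\Delta$ below an absolute constant, the largest loading at which some gain restores the input is proved to be of order $Q^{-2}(1+Q\Delta)^{-2}$, up to a factor $\log^3Q$. The upper bound holds for every $\Delta<1$. Correcting a fixed small fraction of errors therefore reduces the capacity from the familiar $Q^{-2}$ to $Q^{-4+o(1)}$. Finally, at zero loading and gain parameter $1/2$, the fixed-point equation is shown to have $Q^{2-o(1)}$ stable solutions.

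## 1 Introduction

The equilibrium theory of Hebbian networks of $Q$-Ising neurons is well developed [1,2]. One of its main conclusions, due to Rieger [1], is that the capacity for storing grey-toned patterns decreases like $Q^{-2}$. This law has served as the benchmark for other ways of storing such patterns [3].

Much less is known about the dynamics. Bollé, Jongen and Shim [4] set up a recursive scheme for the parallel dynamics at arbitrary $Q$. From its stationary form they recovered the equilibrium equations, and for $Q=3$ they found wide basins of attraction inside the equilibrium retrieval region. Their scheme was later recognized as a short-memory approximation [5] to the exact dynamical equations, which go back to [6]. Other studies of basins of attraction mostly concern a few states or analog neurons (see [7] and the review [8]). For $Q=2$, error correction at positive loading is a theorem [9]. We know of no result on how the basin of the fully connected network scales with $Q$.

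In this paper we ask whether the dynamics can use the capacity $Q^{-2}$ when the input contains errors. For equidistant states, uniform patterns and a fixed gain, it cannot. At a loading of order $Q^{-2}$, the fraction of randomized neurons that can be corrected is at most of order $Q^{-1}\log^{3/2}Q$. Correcting a fixed small fraction is possible up to a loading of order $Q^{-4}$, and impossible beyond order $Q^{-4}\log^3Q$.

The mechanism is as follows. After one step, a noisy input becomes a faded copy of the pattern, with contrast close to $1-\Delta$. The pattern is stable only if the mean slope of the gain function is $1+O(1/Q)$, so the contrast needs about $Q\Delta$ steps to recover. During this time the local fields are spread evenly over the steps of the gain function, and rounding does not remove the noise caused by the other patterns. This noise adds up coherently, by about $Q\sqrt\alpha$ grey levels per step at loading $\alpha$. Hence one needs $Q^2\Delta\sqrt\alpha\lesssim1$.

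The difficulty is that the fields are not evenly spread when the contrast is close to a rational number. There a single step can erase the noise or amplify it strongly. The proof has to control all these resonances, together with the feedback, over unboundedly many steps.

Section 2 defines the model and states the result. Section 3 gives the exact dynamical scheme, and Section 4 reduces it for large $Q$. The two bounds are proved in Sections 5 and 6. Section 7 counts the fixed points produced by the resonances, and Section 8 contains some remarks.

## 2 The model

Let $Q=2n+1$. We measure the neuron states in grey levels, so that they lie in $\mathcal S=\{-n,\dots,n\}$. The network has $N$ neurons and stores $p$ patterns, with $p/N\to\alpha>0$. The variables $\xi_i^\mu$ are independent and uniform on $\mathcal S$, with variance $A=(Q^2-1)/12$. The couplings and the dynamics are

$$J_{ij}=\frac1{NA}\sum_{\mu}\xi_i^\mu\xi_j^\mu\quad(i\ne j),\qquad J_{ii}=0,$$

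$$\sigma_i(t+1)=g(h_i(t)),\qquad h_i(t)=\lambda\sum_jJ_{ij}\sigma_j(t),\qquad\lambda=\frac1{2b}.$$

Here $g(z)$ is the element of $\mathcal S$ nearest to $z$, and $b>0$ is the gain parameter. Dividing all states by $n$ gives the model of [4].

The input is formed independently at each site. With probability $1-\Delta$ we put $\sigma_i(0)=\xi_i^1$, and otherwise $\sigma_i(0)$ is a fresh uniform element of $\mathcal S$. The retrieval quality is measured by the Hamming distance

$$d(t)=\lim_{N\to\infty}\frac1N\sum_i(\sigma_i(t)-\xi_i^1)^2 .$$

This limit exists in probability (Section 3). The input is *restored* if $\limsup_{t\to\infty}d(t)<1$. We put

$$\alpha_*=\frac1{Q^2(1+Q\Delta)^2},\qquad\epsilon=\sqrt{\alpha A},\qquad\beta=\frac Q2(\lambda-1).$$

**Theorem.** *There are absolute constants $c,C>0$ such that the following holds for all odd $Q\ge C$.*

*(a) Let $0\le\Delta<1$. If $\alpha\ge C\alpha_*\log^3Q$ or $\alpha\ge CQ^{-2}$, then for every $b>0$ and every $t$,*
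$$\max\{d(t),d(t+1)\}>1 .$$

*(b) Let $0\le\Delta\le c$ and $\alpha\le c\,\alpha_*$, and choose $b$ so that $\beta=\sqrt2-1$. Then the input is restored, and*
$$\limsup_{t\to\infty}d(t)\le C\exp\big(-c/(\alpha Q^2)\big).$$

For $\Delta=0$ this confirms the order $Q^{-2}$ found in [1].

Below, $c$ and $C$ denote absolute constants that may change from line to line, and $Q$ is large. We write $\|\cdot\|$ for the $L^2$ norm of a random variable. The variable $\xi$ is uniform on $\mathcal S$, and $Z$ is an independent standard Gaussian.

## 3 The exact dynamical scheme

### 3.1 The effective neuron

Let $\sigma(0)$ be obtained from $\xi$ as in the input. Following [5,6], define

$$h(t)=\lambda m(t)\xi+\eta(t)+M(t),\qquad\sigma(t+1)=g(h(t)),\qquad m(t)=E[\xi\sigma(t)]/A,$$

$$\eta(t)=\lambda\sqrt\alpha\sum_{\tau\le t}R(t,\tau)\phi(\tau),\qquad M(t)=\lambda\alpha\sum_{\tau<t}R(t,\tau)\sigma(\tau),\qquad R=(I-\lambda G)^{-1}.\tag{1}$$

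The process $\phi$ is centred Gaussian, independent of $(\xi,\sigma(0))$, with $E\phi(t)\phi(\tau)=E\sigma(t)\sigma(\tau)$. The strictly lower triangular matrix $G$ is defined by

$$\Pi_t\sigma(t)=\sum_{\tau<t}G(t,\tau)\eta(\tau),$$

where $\Pi_t$ is the orthogonal projection on the span of $\eta(0),\dots,\eta(t-1)$.

This determines $G$ uniquely. Indeed, suppose that $\sigma(0),\dots,\sigma(t)$ are linearly independent. Then so are $\eta(0),\dots,\eta(t)$. Given $\xi$, $\sigma(0)$ and $\eta(0),\dots,\eta(t-1)$, the field $h(t)$ is therefore a nondegenerate Gaussian. So $h(t)$ has no atoms, and $\sigma(t+1)$ is not in the span of the earlier states.

**Proposition 1.** *For fixed $Q,\alpha,b,\Delta$ and $t$, the empirical law of $(\xi_i^1,\sigma_i(0),\dots,\sigma_i(t))$ converges in probability to the law of $(\xi,\sigma(0),\dots,\sigma(t))$. In particular, $d(t)=\|\sigma(t)-\xi\|^2$.*

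*Proof.* We use the bipartite case of the state evolution theorem [10, Theorems 2.2 and 2.4]; see also [11]. It reads as follows.

Let $X$ be an $N\times p'$ matrix with $p'/N\to\alpha$, such that the $\sqrt NX_{i\mu}$ are i.i.d., bounded, centred and of variance one. Let $w(t)=XX^Tf_t$. Here $f_t$ is a sitewise function of $w(0),\dots,w(t-1)$ with bounded derivatives up to order three. It may also depend on a finitely valued i.i.d. site label independent of $X$. Then the empirical law of the site variables converges in probability to that of
$$w=\sqrt\alpha\,(I-\Gamma)^{-1}\phi+\alpha\,(I-\Gamma)^{-1}f .$$
The process $\phi$ is centred Gaussian with covariance $Ef_tf_\tau$, independent of the label. The entry $\Gamma(t,\tau)$ is the mean derivative of $f_t$ with respect to the Gaussian part of $w(\tau)$.

First replace $g$ by a smooth nondecreasing $g_\delta$ that equals $g$ at distance more than $\delta$ from its jumps. Take $X_{i\mu}=\xi_i^\mu/\sqrt{NA}$ for $\mu\ge2$, and
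$$f_0=\sigma(0),\qquad f_{t+1}=g_\delta\big(\lambda[m(t)\xi^1+w(t)-\alpha f_t]\big).$$
Compared with the smoothed network, this replaces the empirical overlap by $m(t)$ and $(XX^T)_{ii}$ by $\alpha$. By induction the resulting mean-square error vanishes, because $g_\delta$ is Lipschitz and $X$ has bounded operator norm with high probability. Gaussian integration by parts gives $\Gamma=\lambda G$. This proves (1) for $g_\delta$.

Now let $\delta\to0$. Since $h(t)$ has no atoms and the covariance of $\eta$ is invertible, the overlaps, covariances and responses for $g_\delta$ converge to those for $g$, by induction on $t$.

Finally, suppose that the fields of the true and the smoothed network at time $t$ agree in mean square as $N\to\infty$ and then $\delta\to0$. For any $r>0$, the states at time $t+1$ can differ only where the fields differ by more than $r$, or where the smoothed field lies within $r+\delta$ of a jump. Letting $r\to0$ last, these sites form a vanishing fraction. As $J$ has bounded operator norm with high probability, the fields also agree at time $t+1$. ∎

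### 3.2 Order parameters

Adjoin to the Gaussian family a standard Gaussian $\zeta$ with $E\zeta\phi(t)=\sqrt A\,m(t)$. The assignments $U\xi=\sqrt A\,\zeta$ and $U\sigma(t)=\phi(t)$ then define a linear isometry $U$. Thus $\epsilon\zeta$ is the noise felt by the pattern itself. Equation (1) becomes

$$\eta(t)=\lambda\big[\sqrt\alpha\,\phi(t)+\Pi_t\sigma(t)\big],\qquad UM(t)=\lambda\sqrt\alpha\,\Pi_t\sigma(t).\tag{2}$$

Our order parameters are

$$x=\lambda m,\qquad u=\tfrac Q2(x-1),\qquad s=\|\eta\|,\qquad y=E[\zeta\eta].$$

We call $x$ the contrast. Time arguments are dropped where possible, and a prime denotes the next time step.

**Lemma 1.** *All entries of $G$, $R$ and $m$ are nonnegative. Consequently*
$$s(t)\ge y(t)=\epsilon\sum_{\tau\le t}R(t,\tau)x(\tau)\ge\epsilon x(t)\ge0.\tag{3}$$

*Proof.* Assume nonnegativity up to time $t$. Then $\sigma(t+1)$ is nondecreasing in each $\eta(\tau)$. It is also nondecreasing in $\xi$ when $\eta$ and the randomization of the input are held fixed. The second fact gives $m(t+1)\ge0$. By Gaussian integration by parts, $G(t+1,\tau)$ is the derivative of $E\sigma(t+1)$ under a shift of $\eta(\tau)$, so it is nonnegative. Finally, $R=\sum_k(\lambda G)^k$. ∎

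Since $\Pi_t\xi=0$, equation (2) also gives

$$|m-1|\le\sqrt{d/A},\qquad|s/\lambda-\epsilon|\le(1+\sqrt\alpha)\sqrt d,\qquad\|M\|\le\lambda\sqrt{\alpha d}.\tag{4}$$

**Lemma 2.** *There is an absolute constant $C_0$ such that $d(t)\le1$ and $d(t+1)\le1$ together imply $|\beta|\le C_0$ and $\epsilon\le C_0$.*

*Proof.* By (4), $h(t)/\lambda=\xi+\epsilon Z+W$, with $Z=\eta/s$ and $\|W\|\le2(1+\sqrt\alpha)$. By Chebyshev's inequality, with probability at least $1/3$ we have simultaneously
$$|\xi|\le n/2,\qquad|\sigma(t+1)-\xi|\le5,\qquad|W|\le10(1+\sqrt\alpha).$$
On this event $|h(t)-\xi|\le6$, so that
$$|(1-1/\lambda)\xi+\epsilon Z|\le6/\lambda+10(1+\sqrt\alpha).$$
On the other hand, $P(|a\xi+\epsilon Z|\le r)\le\min\{r/\epsilon,\ (2r/|a|+1)/Q\}$. Hence
$$Q|1-1/\lambda|+\epsilon\le C(1+1/\lambda+\sqrt\alpha)\le C(1+|1-1/\lambda|+\epsilon/Q).$$
For large $Q$ the last two terms are absorbed on the left. ∎

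This proves part (a) of the Theorem when $|\beta|>C_0$ or $\epsilon>C_0$, and in particular when $\alpha\ge CQ^{-2}$. In Sections 4–6 we may therefore assume $|\beta|,\epsilon\le C_0$. Then $\lambda=1+O(1/Q)$ and $\sqrt\alpha\le4\epsilon/Q$. Using $|\sigma|\le n$, (2) and (4), we have at all times

$$x\le1.8,\qquad s\le CQ,\qquad\|M\|\le C,\qquad\sqrt\alpha\,\|\phi\|\le C\epsilon,$$

$$|u-\beta|\le C\sqrt d,\qquad s\le2\epsilon+C\sqrt d.\tag{5}$$

## 4 Evolution equations for large Q

### 4.1 Estimating the discrete noise

Define

$$\Phi(x,s)=E[\xi\,g(x\xi+sZ)]/A,\qquad S(x,s)=E[Z\,g(x\xi+sZ)].$$

The function $\Phi$ is nondecreasing in $x$. The function $S$ is nonnegative and nondecreasing in $s$. Let $\bar g$ be the projection onto $[-n,n]$, so that $|g-\bar g|\le1/2$.

**Lemma 3.** *At all times*
$$x'\le x+C/Q,\qquad\|\lambda\sqrt\alpha\,\phi'-\epsilon x'\zeta\|\le C\epsilon(1+s+u_+)/Q.\tag{6}$$
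*If $x\ge1/2$, then with $e=C\sqrt{\epsilon(1+s)/Q}$,*
$$\Big|u'-\tfrac Q2(\lambda\Phi(x,s)-1)\Big|\le e,\qquad\Big\|\eta'-\lambda S(x,s)\frac\eta s-\lambda\sqrt\alpha\,\phi'\Big\|\le e.\tag{7}$$

*Proof.* We have $\xi[\bar g(x\xi+\eta)-\bar g(\eta)]\le x\xi^2$ and $\|\sigma'-\bar g(x\xi+\eta)\|\le C$. This gives the first bound in (6). The second follows by applying $U$ to $\sigma'-m'\xi$, because
$$\|\sigma'-m'\xi\|\le\|\sigma'-x\xi\|\le C+s+u_+ .$$

If $x\ge1/2$, then $s\ge\epsilon/2$ by (3). Hence (2) gives $\|M\|\le\sqrt\alpha(s+C\epsilon)\le C\epsilon s/Q$. Put $\sigma^0=g(x\xi+\eta)$ and $\mu=\epsilon(1+s)/Q\le C$. For every $r>0$,
$$P(\sigma'\ne\sigma^0)\le Cr/\min(s,1)+\|M\|^2/r^2 .$$
The choice $r=\min(s,1)\mu^{2/3}$ bounds this probability by $C\mu^{2/3}$.

Let $Y$ be $\xi/\sqrt A$ or any standard Gaussian. Since $|\sigma'-\sigma^0|\le|M|+1_{\{\sigma'\ne\sigma^0\}}$, Hölder's inequality gives
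$$|EY(\sigma'-\sigma^0)|\le\|M\|+(EY^4)^{1/4}P(\sigma'\ne\sigma^0)^{3/4}\le C\sqrt\mu .$$
Now (7) follows from (2), from $E\xi\sigma^0=A\Phi$ and from $\Pi_{t+1}\sigma^0=S\eta/s$. ∎

### 4.2 Rounding and saturation

Let $[z]$ be the integer nearest to $z$. Put $\psi(z)=[z]-z$ and $\kappa(z)=[z]-g(z)$, so that $g(z)=z+\psi(z)-\kappa(z)$. Accordingly,

$$\tfrac Q2(\lambda\Phi-1)=u+\beta x+\lambda(F_Q-T_F),\qquad S=s+S_Q-T_S,\tag{8}$$

where
$$F_Q=\frac Q{2A}E[\xi\,\psi(x\xi+sZ)],\qquad S_Q=E[Z\,\psi(x\xi+sZ)].$$
The saturation terms $T_F$ and $T_S$ are the same averages with $\kappa$ in place of $\psi$.

**Saturation.** For $1/2\le x\le2$ and $s\le CQ$,

$$0\le T_F\le\frac{C(1+s+u_+)^2}Q,\qquad0\le T_S\le\frac{C(1+s)(1+s+u_+)}Q,\tag{9}$$

$$T_F\ge c\,u(u+s)/Q\qquad\text{if }u\ge3.\tag{10}$$

Indeed, $\kappa$ is odd and nondecreasing, and for $w\ge0$
$$|\kappa(a\pm w)-\kappa(a)|\le(1+w)1_{\{|a|+w\ge n\}},\qquad P(|x\xi|\ge n-w)\le C(1+u_++w)/Q .$$
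Together with $|\kappa(x\xi)|\le(1+u_+)1_{\{|x\xi|\ge n\}}$, this gives (9).

For (10), every value of $\xi$ contributes nonnegatively to $T_F$. At least $u/4$ values have $a=x\xi\ge n+u/3$. For these,
$$\kappa(a+w)+\kappa(a-w)\ge\min\{a+w-n-\tfrac12,\ 2a-1\},$$
and it remains to average over $w=s|Z|$.

**Rounding at arbitrary contrast.** The Fourier series $\psi(z)=\sum_{l\ge1}(-1)^l\sin(2\pi lz)/(\pi l)$ gives

$$S_Q(x,s)=\sum_{l\ge1}a_l(s)D(lx),\qquad a_l(s)=2(-1)^ls\,e^{-2\pi^2l^2s^2},\qquad D(z)=\frac{\sin\pi Qz}{Q\sin\pi z}.\tag{11}$$

The kernel $D$ has period one, and $|D(z)|\le\min\{1,\ 1/(2Q\,\mathrm{dist}(z,\mathbb Z))\}$.

We also need a bound that is uniform in $s$. If $l\ge1$ and $\theta=\mathrm{dist}(lx,\mathbb Z)>0$, then

$$|F_Q|+|S_Q|\le C\big(\theta+l/(Q\theta)\big).\tag{12}$$

To see this, split an interval of at most $Q$ integers $k$ into $l$ progressions of step $l$. On a progression with $j$ terms, $\sum\psi(kx+z)$ is a Riemann sum of mesh $\theta$ for a periodic function with mean zero and bounded variation. It is therefore $O(1/\theta+j\theta)$. The whole sum is $O(l/\theta+Q\theta)$, uniformly in $z$. This bounds $S_Q$, and summation by parts bounds $F_Q$.

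**Rounding near full contrast.** We have $x\xi\equiv u\cdot2\xi/Q$ modulo one. The variable $2\xi/Q$ runs over the midpoints of $Q$ equal subintervals of $[-1,1]$. With $\psi_s(z)=E\psi(z+sZ)$, comparison of these Riemann sums with their integrals gives

$$F_Q=F(u,s)+O\Big(\frac{1+|u|}Q\Big),\qquad S_Q=\frac{s\,\psi_s(u)}u+O\Big(\frac{1+|u|}Q\Big),\tag{13}$$

where $F(u,s)=3\int_0^1w\,\psi_s(uw)\,dw$ is odd in $u$.

**Lemma 4.** *For all $s\ge0$, all integers $j\ge1$ and all $u>0$,*
$$F(j,s)\ge0\ge F(j-\tfrac12,s),\qquad F(u,s)\le\tfrac38,\qquad|F(u,s)|\le C/u .$$

*Proof.* The function $\omega=-\psi_s$ is odd about $0$ and about $1/2$. On $(0,1/2)$ it solves the heat equation with zero boundary values and initial value $z$. Hence $0\le\omega(z)\le z$ there.

Write $F=3I(u)/u^2$ with $I(u)=\int_0^uz\psi_s(z)\,dz$. Since $\psi_s$ is periodic with mean zero, $I(u)=O(u)$. The function $I$ decreases on $[j-1,j-\frac12]$ and increases on $[j-\frac12,j]$. Moreover,
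$$I(j)-I(j-1)=\int_0^{1/2}(1-2z)\omega\,dz\in[0,\tfrac1{24}],\qquad I(j+\tfrac12)-I(j-\tfrac12)=-\int_0^{1/2}2z\,\omega\,dz\le0 .$$
This proves the statement about signs. It also shows that $F\le0$ for $u\le\frac12$, and that $F\le(u+\frac12)/(8u^2)\le\frac3{16}$ for $u\ge1$. For $\frac12\le u\le1$,
$$I(u)\le\int_{1-u}^{1/2}(1-2z)\omega\,dz\le\tfrac12(u-\tfrac12)^2,$$
so $F\le\frac38$. ∎

## 5 Accumulation of the noise

We now prove part (a). Since $\epsilon\le C_0$, the hypothesis on $\alpha$ allows us to assume

$$\epsilon Q\Delta\ge C_*\log^{3/2}Q,\tag{14}$$

with $C_*$ as large as we please. Put

$$q=\lceil2/\Delta\rceil,\qquad K=2\sqrt{\log Q},\qquad L=\lceil\sqrt{\epsilon Q}\,\rceil .$$

As $Q\to\infty$, uniformly in the other parameters,

$$K=o(L),\qquad\epsilon\le L^2/Q\le4\epsilon,\qquad Kq\log Q/Q\le6\epsilon/C_*.\tag{15}$$

To reach the pattern, the contrast must pass the fraction $1-1/q$. Other fractions very close to it have large denominators, so a small noise suppresses their resonances. We show that the noise grows fast enough to suppress every resonance that follows. To this end, compare $z=s+y$, which lies in $[s,2s]$ by (3), with the barrier

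$$B(x)=K\vartheta(x),\qquad\vartheta(x)=\min\{(1-q(1-x))_+,\ \tfrac12\}.$$

By (14), $Q\Delta$ is large. Hence $x(0)\le1-\Delta+C/Q\le1-1/q$, and $B(x(0))=0$.

### 5.1 The noise stays above the barrier

**Lemma 5.** *Fix $C_2\ge1$. For $C_*$ and $Q$ large:*

*(i) if $x\ge1/2$ and $s\ge2K$, then $z'\ge B(x')$;*

*(ii) if $z\ge B(x)$ and $u\le C_2L$, then $z'\ge B(x')$.*

*Proof.* (i) Replace $g$ by $\bar g$ and integrate by parts. As $x\le1.8$,
$$S(x,s)\ge S(x,2K)\ge2K\,P(|x\xi+2KZ|<n)-\tfrac12\ge K-\tfrac12 .$$
By (7), $s'\ge K-C\ge K/2\ge B(x')$.

(ii) We may assume $B(x')>0$. Then $x'>2/3$, and so $x\ge1/2$ by (6). By (i) we may also assume $s<2K$. From (6) and (15),
$$B(x')\le B(x)+CKq/Q\le B(x)+\epsilon/4 .$$
It therefore suffices to prove $z'\ge B(x)+\epsilon/4$.

Equations (6), (7) and (15) give
$$\eta'=\lambda S(x,s)\,\eta/s+\epsilon x'\zeta+o(\epsilon)$$
in $L^2$. Take the scalar product with the unit vectors $\eta/s$ and $\zeta$, and add the results. Since $y\ge0$, we obtain

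$$z'\ge\lambda\frac zs\,S(x,s)+\frac\epsilon2 .\tag{16}$$

This is enough if $B(x)\le\epsilon/4$. Otherwise $\vartheta=\vartheta(x)\ge1/Q$. Put $\tilde s=\min\{s,B(x)\}$. Then
$$K\vartheta/2\le\tilde s\le K\vartheta,\qquad(z/s)\,\tilde s\ge B(x).$$

We estimate $S_Q(x,\tilde s)$ from (11). If $1\le l<1/(2\vartheta)$, then $\vartheta<1/2$, and so $qx\equiv\vartheta$ modulo one. Therefore
$$\mathrm{dist}(lx,\mathbb Z)\ge\mathrm{dist}(lqx,\mathbb Z)/q=l\vartheta/q .$$
These terms contribute at most $\sum_l\tilde s\,q/(Ql\vartheta)\le CKq\log Q/Q$. For the remaining $l$ we have $l\tilde s\ge K/4$, and they contribute at most
$$e^{-\pi^2K^2/16}\cdot2\tilde s\sum_{l\ge1}e^{-\pi^2l^2\tilde s^2}\le Q^{-2}.$$
By (9) and (15), $T_S(x,\tilde s)=O(KL/Q)=o(\epsilon)$. Altogether
$$S(x,s)\ge S(x,\tilde s)\ge\tilde s-C\epsilon/C_*-o(\epsilon).$$
Insert this in (16), and use $z/s\le2$ and $|\lambda-1|K=o(\epsilon)$. The result is $z'\ge B(x)+\epsilon/4$. ∎

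### 5.2 No return after an overshoot

Saturation can remove the noise once the contrast exceeds one. We must exclude that the network then comes back to the pattern. Let $C_1$ be a large absolute constant.

*Case $\beta\ge C_1\epsilon$.* Suppose $u\ge L$ and $s\le2K$. Since $\Phi$ is monotone in $x$, we may bound it below by its value at $u=L$. There $F\ge0$ by Lemma 4. Equations (7), (8), (9) and (13) give
$$u'\ge L+\beta-CL^2/Q-o(\epsilon)\ge L .$$
Together with Lemma 5, this shows that the property "$z\ge B(x)$ or $u\ge L$" is preserved in time.

*Case $\beta<C_1\epsilon$.* Choose $L_1\in[C_2L-1,C_2L]$ with $L_1\in\mathbb Z+\frac12$. Suppose $u\le L_1$ and $x\ge1/2$. We bound $\Phi$ above by its value at $u=L_1$, where $F\le0$. Using (10) and $e\le C(\epsilon+(1+s)/Q)$,
$$u'\le L_1+2C_1\epsilon+\frac{CL_1}Q-\frac{cL_1(L_1+s)}Q+C\Big(\epsilon+\frac{1+s}Q\Big)\le L_1,$$
provided $C_2$ is large in terms of $C_1$. If $x<1/2$, then $u'\le L_1$ by (6). So $u\le C_2L$ at all times, and Lemma 5(ii) gives $z\ge B(x)$ at all times.

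In both cases, at every time at least one of
$$u\ge L,\qquad s\ge K/4,\qquad\vartheta(x)<\tfrac12$$
holds. The last implies $-u\ge Q\Delta/12$. By (5), (14) and (15), each of the three gives

$$d(t)\ge c\log Q>1 .$$

This proves part (a). ∎

## 6 Restoration of the input

We turn to part (b), so $\beta=\sqrt2-1$. We use that $3/8<\beta<0.42$, and that $\mathrm{dist}(j\beta,\mathbb Z)\ge c/j$ for integers $j\ge1$. Put

$$\rho=\epsilon+1/Q,\qquad\gamma=\rho\,(1+Q\Delta).$$

Let $s_0$ be a small absolute constant, fixed below, and let $\Lambda=s_0^{-7}$. The hypotheses allow us to assume $\gamma\le s_0^8$. Initially $x(0)\ge1-\Delta$, $u(0)\le\beta$ and $s(0)=\lambda\epsilon\le s_0$.

As long as $1-\Delta\le x<1$ and $s\le1$, equations (7)–(9) give

$$u'=u+\beta x+F_Q(x,s)+O(\rho),\qquad s'\le s+S_Q(x,s)+C\rho.\tag{17}$$

By (13) they also give

$$u'=u+\beta+F(u,s)+O(\gamma),\qquad s'\le s\Big(1+\frac{\psi_s(u)}u\Big)+C\gamma.\tag{18}$$

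Lemma 4 then yields

$$0.03\le u'-u\le C.\tag{19}$$

Moreover $\Phi(x,s)\le\Phi(1,s)\le1$, so $u'\le\beta+C\rho\le0.45$.

Let $t_1$ and $t_2$ be the first times at which $u\ge-\Lambda$ and $u\ge-0.45$, respectively. Provided that $s\le1$ until then, we have $t_2\le C(1+Q\Delta)$ and $|u(t_2)|\le0.45$. It remains to control $s$.

### 6.1 Passage through the resonances

Define
$$\bar s(0)=s_0,\qquad\bar s(t+1)=\bar s(t)+S_Q(x(t),\bar s(t))+C\rho,$$
with the constant of (17). The function $s+S_Q(x,s)=E\big(Z\,[x\xi+sZ]\big)$ is nondecreasing in $s$. Hence $s(t)\le\bar s(t)$ as long as (17) applies.

We show by induction that $|\bar s(t)-s_0|\le s_0/2$ for $t\le t_1$. Assume this at all earlier times. Then $\rho t\le C\gamma$ by (19), and (11) gives

$$\bar s(t)-s_0=O(\gamma)+\sum_{l\ge1}\ \sum_{\tau<t}a_l(\bar s(\tau))\,D(lx(\tau)).\tag{20}$$

On $[s_0/2,3s_0/2]$, both $a_l$ and its derivative are bounded by $Cw_l$, where $w_l=e^{-l^2s_0^2}$. We estimate the inner sum by summation by parts, as in the Kusmin–Landau inequality.

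Fix $l$ and group the times according to $j=[lx(\tau)]\in\{1,\dots,l\}$. Within a group put
$$V=\tfrac Q2(lx-j),\qquad\delta=\rho+|V|/Q+l/|V| .$$
By (12), (17) and (19),

$$0.03\,l\le V'-V\le Cl,\qquad V'-V=j\beta+O(l\delta),\qquad|\bar s'-\bar s|\le C\delta.\tag{21}$$

Consider a run of consecutive times in the group on which $V$ has constant sign and $|V|\ge V_0\ge l$. The first estimate in (21) gives $\sum l/V^2\le C/V_0$ over the run. Consequently

$$\sum_{\rm run}\delta/|V|\le C(\gamma+1/V_0).\tag{22}$$

The summand in (20) is the imaginary part of $r\,e^{2\pi iV}$, where
$$r=\frac{a_l(\bar s)}{Q\sin(2\pi V/Q)}.$$
Consecutive values of $|V|$ in the run are comparable, so (21) gives
$$|r|\le Cw_l/|V|,\qquad|r'-r|\le Cw_l\,\delta/|V| .$$
It also gives
$$(e^{2\pi ij\beta}-1)\,e^{2\pi iV}=e^{2\pi iV'}-e^{2\pi iV}+O(l\delta).$$
Multiply this identity by $r$ and sum by parts. Since $|e^{2\pi ij\beta}-1|\ge c/l$, estimate (22) shows that the run contributes at most

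$$Cl^2w_l\,(\gamma+1/V_0).$$

For $j=l$ we have $V=lu<-l\Lambda$, so there is a single run, with $V_0=l\Lambda$.

A group with $j<l$ can occur only if $l\Delta\ge1/2$, and hence only if $2l\gamma\ge1$. It consists of at most two runs with $V_0=l$, and of $O(1)$ times with $|V|<l$. It therefore contributes at most $Cl^2w_l$. There are at most $l$ such groups.

The inner sum in (20) is thus at most $Cl^4w_l(\gamma+1/\Lambda)$ in absolute value. Summing over $l$,

$$|\bar s(t)-s_0|\le Cs_0^{-5}(\gamma+1/\Lambda)\le Cs_0^2\le s_0/2 .$$

This closes the induction and gives $s(t_1)\le2s_0$.

### 6.2 The final approach

Between $t_1$ and $t_2$ there are at most $C\Lambda$ steps, and $\sum1/|u|\le C\log\Lambda$ by (19). In (18) the noise is multiplied by the factors $1+\psi_s(|u|)/|u|$. These are nonnegative, because $z+\psi_s(z)$ is odd and nondecreasing. We bound their products.

The sawtooth $\psi$ has mean zero and one jump per period. Given $\nu>0$, there are therefore $s_1\in(0,1)$ and a continuous periodic function $f$ with mean at most $\nu$, such that $\psi_s\le f$ for all $s\le s_1$.

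The rotation by $-\beta$ is uniformly equidistributed. So there is a block length for which every average of $f$ along a block of an orbit is at most $2\nu$. By (18) and Lemma 4, for large $|u|$,
$$|u'|=|u|-\beta+O(1/|u|+\gamma).$$
If $1/|u|$ and $\gamma$ are small in terms of $\nu$, uniform continuity of $f$ gives
$$\sum_{\rm block}\frac{f(|u|)}{|u|}\le3\nu\sum_{\rm block}\frac1{|u|}.$$
In any subinterval of $[t_1,t_2)$, the number of times not covered by such blocks is bounded in terms of $\nu$. Hence on every such subinterval
$$\sum f(|u|)/|u|\le C_\nu+C\nu\log\Lambda .$$

Fix $\nu$ so that $C\nu\le1/14$. This choice does not depend on $s_0$. As long as $s\le s_1$ at the earlier times, iterating (18) gives

$$s(t)\le C\Lambda^{1/14}(2s_0+C\Lambda\gamma)\le C\sqrt{s_0}.$$

For small $s_0$ this is below $s_1$, so the bound holds up to and including $t_2$.

### 6.3 Capture

Suppose that $|u|\le0.45$, that $s$ is below a small absolute constant $s_2$, and that $x\ge1/2$ at all times so far. If $s_0$ is small enough, this is the situation at time $t_2$.

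By Lemma 1, $\sum_\tau R(t,\tau)\le2s/\epsilon$. Hence, by (1),
$$|M|\le2\lambda\alpha ns/\epsilon\le0.01 .$$
Also $|(x-1)\xi|\le0.45$. Therefore $\sigma'=\xi$ unless $|\eta|\ge0.04$, and always $|\sigma'-\xi|\le1+|\eta|$. It follows that

$$d'\le Ce^{-c/s^2}.$$

For small $s_2$, equation (5) now gives $|u'-\beta|\le0.03$ and $s'\le2\epsilon+s/2$. The assumptions thus reproduce themselves, and $\limsup s(t)\le4\epsilon$. Consequently $\limsup d(t)\le Ce^{-c/\epsilon^2}<1$, which proves part (b). ∎

## 7 Fixed points at zero loading

The resonances also appear in the statics. Consider $\alpha=0$, where the overlap evolves by a one-dimensional map (see [12]). For $b=1/2$, the fixed-point equation for the overlap reduces to

$$m=\Phi(m,0).\tag{23}$$

Call a solution *stable* if $\Phi(\cdot,0)$ is constant near it.

**Proposition 2.** *For large odd $Q$, the number of stable solutions of (23) in $(0,1)$ lies between $cQ^2/\log^4Q$ and $Q^2$.*

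*Proof.* The step function $\Phi(\cdot,0)$ has at most $n^2$ jumps on the positive axis. This gives the upper bound.

Let $a/q\in(0,1)$ be a reduced fraction with odd $q\le n$. Every $ka/q$ is at distance at least $1/(2q)$ from $\mathbb Z+\frac12$. Hence $\Phi(\cdot,0)$ is constant on the interval $|m-a/q|<1/(2qn)$. These intervals are disjoint. By summation by parts,
$$|\Phi(a/q,0)-a/q|\le\frac{C\,H(a/q)}{Q^2},\qquad H(a/q)=\max_j\Big|\sum_{k=1}^j\psi(ka/q)\Big| .$$
So the interval contains a stable solution whenever $qH(a/q)\le cQ$.

The finite Fourier expansion of $k\mapsto\psi(k/q)$ gives
$$H(a/q)\le C\sum_{0<l<q/2}\frac1{l\,\mathrm{dist}(la/q,\mathbb Z)} .$$
Summing over $a$ coprime to $q$ gives $O(q\log^2q)$. There are at least $cq_0^2$ reduced fractions with odd denominator at most $q_0$. By Markov's inequality, half of them satisfy $H\le C\log^2Q$. It remains to take $q_0=cQ/\log^2Q$. ∎

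The corresponding configurations are the faded copies $\sigma_i=[a\xi_i^1/q]$ of the pattern.

## 8 Concluding remarks

We have determined, up to a factor $\log^3Q$, the loading at which the fully connected $Q$-Ising network with a fixed gain can correct a small fraction $\Delta$ of randomized neurons. Equivalently, for $CQ^{-4}\le\alpha\le cQ^{-2}$, the largest correctable fraction is of order $Q^{-2}\alpha^{-1/2}$, up to a factor $\log^{3/2}Q$. The wide basins found for $Q=3$ in [4] therefore do not persist for large $Q$ at a fixed fraction of the equilibrium capacity.

The result concerns recovery of the grey levels. It does not exclude that a coarse likeness of the pattern, with a large overlap, survives at higher loading. We have not determined whether the logarithmic factor can be removed, and we have treated only odd $Q$ and uniform patterns.

The loss is caused by the slow recovery of the contrast under a fixed gain. This suggests that a time-dependent gain, in the spirit of the self-control mechanism of [13], should be particularly useful in networks with many grey levels.
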